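\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Md}{\mathbb M_d}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\left\lVert #1\right\rVert_1}

\title[Gibbs asymptotics without confinement]{Gibbs asymptotics without confinement for piecewise polynomial losses, and entropic selection in deep linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Langevin dynamics without weight decay for a nonnegative, continuous, piecewise polynomial loss $L$. This class includes linear and ReLU networks with squared, Huber or hinge loss. Such dynamics often have no equilibrium, and the free energy decreases without bound. We prove that elapsed time then acts as weight decay. Parameter space has a finite partition, depending only on $L$, on each piece of which the law at time $t$ is asymptotically proportional to the Gibbs measure $\rho_t$ of $L(\theta)+|\theta|^2/4t$. The convergence is in total variation, averaged over logarithmic time, for every temperature and initial law. No convexity, symmetry or nondegeneracy is assumed.

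For three classes of deep linear networks we prove convergence to $\rho_t$ itself, without averaging. The first consists of square networks with a coercive piecewise polynomial energy. For these energies this settles the unregularized case of a conjecture of Portilheiro, Liebana, Saxe and Orbanz. If the depth is at least the width, the end-to-end matrix has an explicit limit law. Its entropy, taken relative to Lebesgue measure, is a \emph{negative} multiple of the Menon--Yu entropy, up to a doubly logarithmic term.

The other two classes are squared linear sensing of $d\times d$ matrices with hidden width at least $2d$, and diagonal completion in square networks with $d\geq3$. There the unobserved part of the matrix grows like $t^{N/2}$ at depth $N$, and its rescaled limit law does not depend on the observed values.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

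A deep linear network of depth $N$ has parameters $\theta=(W_N,\ldots,W_1)$ and a loss $L(\theta)=E(W)$ that depends only on the product $W=W_N\cdots W_1$ in the space $\Md$ of real $d\times d$ matrices. Menon and Yu assign to an invertible $W$ the logarithmic volume $S_N(W)$ of its balanced factorizations \cite{MY}. Menon asked whether the free energy $E-\beta^{-1}S_N$ selects among the minimizers of $E$ \cite{Me}.

Trevi\~no showed that lack of confinement defeats this proposal \cite{Tr}. For a squared sensing loss, the free energy is bounded below only when the observation operator is injective. For diagonal completion at depth $N>2$, almost every orbit of its gradient flow is unbounded. The remedy discussed there is a confining penalty, which brings a bias of its own.

The question behind the proposal remains: what does thermal noise select when nothing confines it? We ask this of the microscopic dynamics
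\begin{equation}\label{eq:langevin}
d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt{2/\beta}\,dB_t,\qquad\theta_t\in\R^n,
\end{equation}
in which every parameter is noisy and balancedness is not imposed. Write $p_t$ for the law of $\theta_t$. The measure $e^{-\beta L}d\theta$ often has infinite mass, because of unobserved directions or noncompact symmetries. There is then no Gibbs equilibrium, and the free energy
\[
\mathcal F(p)=\int L\,dp+\frac1\beta\int p\log p\,d\theta
\]
is unbounded below.

Our main conclusion is that time supplies the missing penalty. Up to finitely many weights, $p_t$ follows the probability measure
\begin{equation}\label{eq:rho}
\rho_t(d\theta)\propto\exp\Bigl[-\beta\Bigl(L(\theta)+\frac{|\theta|^2}{4t}\Bigr)\Bigr]d\theta
\end{equation}
at most times. This holds for every piecewise polynomial loss, whether or not the network is linear.

\subsection{Main results}

A function $L:\R^n\to[0,\infty)$ is \emph{piecewise polynomial} if it is continuous and there are finitely many polynomials $Q_i$ such that $L(\theta)\in\{Q_i(\theta)\}_i$ for every $\theta$. Networks with linear, polynomial, ReLU or leaky ReLU activations have such losses when trained on finitely many examples with squared, Huber or hinge loss. We write $\tv{\cdot}$ for the total variation norm, and
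\[
I(p\,|\,\rho)=\int\Bigl|\nabla\log\frac{dp}{d\rho}\Bigr|^2dp
\]
for the relative Fisher information.

\begin{theorem}\label{thm:general}
Let $L$ be piecewise polynomial. There is a finite partition of $\R^n$ into Borel sets $V_j$ of positive measure, depending only on $L$, such that the following hold for every $\beta>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every initial law,
\[
\lim_{T\to\infty}\frac1{\log T}\int_1^T\tv{p_t-\sum\nolimits_jp_t(V_j)\,\rho_t(\,\cdot\,|\,V_j)}\frac{dt}t=0.
\]
\item If the initial law has a bounded, compactly supported density, then
\[
\int_2^\infty I(p_t\,|\,\rho_t)\,\frac{dt}{\log t}<\infty.
\]
\item For each initial law as in \textup{(ii)} there is $D\in[0,n]$ such that
\[
\lim_{t\to\infty}\frac{\mathcal F(p_t)}{\log t}=-\frac D{2\beta},
\qquad
\lim_{T\to\infty}\frac1{\log T}\int_1^T\frac{\beta\,\Ex|\theta_t|^2}{2t}\,\frac{dt}t=D.
\]
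\end{enumerate}
\end{theorem}

A Fisher information of the diffusive size $1/t$ would make the integral in (ii) diverge. Part (iii) says that a single effective dimension governs both the loss of free energy and the speed of escape.

For the following deep linear networks, neither the partition nor the time average is needed. We write $W_t$ for the end-to-end matrix of $\theta_t$. For invertible $W$, put
\begin{equation}\label{eq:Xi}
\Xi(W)=\int_{O(d)}\prod_{k=1}^{d-1}\frac1{|Wv_1\wedge\cdots\wedge Wv_k|}\,dV,
\end{equation}
where $v_1,\ldots,v_d$ are the columns of $V$ and $dV$ is the Haar probability measure.

\begin{theorem}\label{thm:square}
Let $d,N\geq2$ and let all layers be $d\times d$. Let $E$ be piecewise polynomial, with $E(W)\to\infty$ as $|W|\to\infty$. For every $\beta>0$ and every initial law:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\tv{p_t-\rho_t}\to0$ as $t\to\infty$.
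\item If $N\geq d$, the law of $W_t$ converges in total variation to the probability measure proportional to $e^{-\beta E(W)}\,\Xi(W)\,dW$.
\end{enumerate}
\end{theorem}

In the setting of (ii), noisy training therefore equilibrates $W$ for the free energy $E-\beta^{-1}\log\Xi$. We will see that
\begin{equation}\label{eq:sign}
\log\Xi(W)=-\frac N{N-1}\,S_N(W)+O\Bigl(\log\Bigl(2+\log\frac{\sigma_1(W)}{\sigma_d(W)}\Bigr)\Bigr),
\end{equation}
where $\sigma_1\geq\cdots\geq\sigma_d$ are the singular values. While $S_N$ rewards large exterior volumes, $\log\Xi$ penalizes them.

\begin{theorem}\label{thm:sensing}
Let $N\geq2$ and $E(W)=\frac12|\mathcal LW-y|^2$, where $\mathcal L:\Md\to\R^m$ is linear. Assume one of the following:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the hidden layers have a common width $d'\geq2d$;
\item all layers are $d\times d$, $d\geq3$, and $\mathcal LW=(W_{11},\ldots,W_{dd})$.
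\end{enumerate}
Then $\tv{p_t-\rho_t}\to0$ for every $\beta>0$ and every initial law. Moreover, $(\beta/t)^{N/2}W_t$ converges in law to a mixture of nondegenerate centered Gaussian measures on $\ker\mathcal L$. This limit does not depend on $y$, $\beta$ or the initial law.
\end{theorem}

Case (b) contains the completion problem of \cite{Tr} for $d\geq3$. The escape found there for the balanced deterministic flow thus also occurs for \eqref{eq:langevin}, at an exact rate and with a limit law.

Theorem \ref{thm:general} does not identify the weights $p_t(V_j)$, and it allows an exceptional set of times of logarithmic density zero. None of the theorems gives a mixing time.

\subsection{Mechanism and proof strategy}

The quantity $tI(p_t|\rho_t)$ measures the entropy production that is not explained by the growth of $\Ex|\theta_t|^2$. We must show that entropy cannot grow faster than the second moment allows.

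Resolution of singularities provides finitely many charts, reaching out to infinity, in which $1+L$, the parameters and the volume element are essentially monomials. In logarithmic coordinates $z$ on such a chart, the field $Z=\sum z_i\partial_{z_i}$ has two properties. Its divergence is the logarithm of the local volume element, which controls the entropy. In parameter space it is close to $\frac12(\log t)\,\theta$, which controls the second moment. One integration by parts against $Z$ compares the two.

In the same coordinates the relevant regions are convex polyhedra. The Brascamp--Lieb inequality gives a Poincar\'e inequality on each of them, with constant of order $t$. This converts small Fisher information into small total variation.

For square networks we replace the many charts by a single connected one, obtained by triangularizing all layers in a random frame. For sensing losses we show that the law stays where the observations depend submersively on one layer.

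\subsection{Relation to prior work and scope}

The closest work is that of Portilheiro, Liebana, Saxe and Orbanz \cite{PLSO}. They identified the effective weight decay $1/(2t)$ and proved $\tv{p_t-\rho_t}\to0$ for diagonal networks with a convex coercive energy. Their theorem also covers vanishing weight decay and, under conditions on the initial law, gives a rate. They conjectured an extension to linear networks, supported by simulations with a quadratic energy, and left nonlinear networks open. They also computed the static limit of $\rho_t$ at depth two; for $d=N=2$ it agrees with \eqref{eq:Xi}. Theorem \ref{thm:square} proves their conjecture in the case of zero weight decay and piecewise polynomial energies, which need not be convex.

A Boltzmann factor multiplied by a spreading Gaussian was found earlier by Aghion, Kessler and Barkai for asymptotically flat potentials \cite{AKB}. Grigor'yan and Saloff-Coste estimate heat kernels on manifolds with ends, assuming a Harnack inequality on each end \cite{GS}. Here the potential may have arbitrarily singular valleys, and no functional inequality is assumed.

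Several of our tools have clear precedents. Comparing entropy with a moment goes back to Nash \cite{Na}. Resolution of singularities is the basis of Watanabe's study of static posteriors \cite{Wa}. Averaged Fisher information is used for sampling in \cite{BCESZ}, and is combined with local functional inequalities in \cite{CWZZ}. Poincar\'e inequalities in exponential coordinates, and their extension across coordinate hyperplanes, are close to those of Klartag \cite{Kl}. Small-ball exponents of matrix products are studied in \cite{LR,Ti}, and we claim no novelty for the exponents in Proposition \ref{prop:density}.

All results concern isotropic noise in continuous time. They are not statements about the balanced free-energy flow or about minibatch noise.

\section{The diffusion and its free energy}\label{sec:setup}

Until Section \ref{sec:discussion} we measure time in units of $\beta$, so that
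\[
d\theta=-\beta\nabla L\,dt+\sqrt2\,dB,\qquad
\mu=e^{-\beta L}d\theta,\qquad
\rho_t\propto e^{-|\theta|^2/4t}\mu .
\]
Put
\[
s=\log t,\qquad R=(1+|\theta|^2)^{1/2},\qquad p_t=u_t\mu=h_t\rho_t .
\]
The symbol $\Ex$ denotes expectation under $p_t$, and a dot denotes $d/ds$. Constants $c,C>0$ may depend on $L$, $\beta$ and the initial law, but not on $t$. We take $s\geq s_0$ with $s_0$ large.

The loss is locally Lipschitz and has polynomial growth. The solution is the $\mu$-symmetric diffusion associated with the Dirichlet form $\int|\nabla f|^2d\mu$ \cite{FOT}. It does not explode, because $\mu$ has polynomial volume growth \cite{St}. By Girsanov's theorem its law is absolutely continuous at positive times.

Call a solution \emph{regular} if it is started, at some time $t_0\in[0,1]$, from a bounded, compactly supported density. The evolution contracts total variation, so every solution is a limit of regular ones, uniformly for $t\geq1$. It therefore suffices to prove our total variation statements for regular solutions. \emph{In Sections \ref{sec:setup}--\ref{sec:alltimes} the solution is regular.}

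\begin{lemma}[Crude tails]\label{lem:tails}
We have $u_t\leq C$. The set $\mathcal B_t=\{R>s\sqrt t\}\cup\{L>s^2\}$ satisfies $\Ex[R^k\mathbf 1_{\mathcal B_t}]\leq C_k$ for every $k$.
\end{lemma}

\begin{proof}
The semigroup contracts $L^\infty$. Let the initial density be supported in $\{|\theta|\leq r_0\}$. For $r\geq r_0+1$, the Davies--Gaffney estimate \cite{Da} gives
\[
p_t(r\leq|\theta|\leq r+1)\leq Cr^{n/2}e^{-(r-r_0)^2/4t}.
\]
Also $p_t(L>s^2,\ R\leq s\sqrt t)\leq Ce^{-\beta s^2}(s\sqrt t)^n$. The claim follows because $e^{-cs^2}$ decays faster than every power of $t$.
\end{proof}

Define
\[
\eta(s)=-\int u_t\log u_t\,d\mu=-\beta\mathcal F(p_t),\qquad
b(s)=\frac{\Ex|\theta|^2}{4t},\qquad
J(s)=tI(p_t|\rho_t).
\]

\begin{lemma}[Dissipation identities]\label{lem:identities}
The functions $\eta$ and $b$ are locally absolutely continuous, and almost everywhere
\begin{equation}\label{eq:identities}
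\dot\eta=t\,\Ex|\nabla\log u|^2,\qquad
-\Ex[\theta\cdot\nabla\log u]=2(b+\dot b),\qquad
J=\dot\eta-b-2\dot b .
\end{equation}
With $q=1+b+\dot\eta$, we have
\begin{equation}\label{eq:budget}
-C\leq\eta(s)\leq\tfrac n2s+C\log s,\qquad b(s)+\int_{s_0}^sq\leq Cs .
\end{equation}
\end{lemma}

\begin{proof}
The weak equation is $\int f\,\partial_tu\,d\mu=-\int\nabla f\cdot\nabla u\,d\mu$. For the first identity take $f=\log(1+u/\delta)$, use conservation of mass, and let $\delta\downarrow0$. For the second take cutoffs of $|\theta|^2$. Lemma \ref{lem:tails} justifies both limits. The third follows by expanding $J=t\,\Ex|\nabla\log u+\theta/2t|^2$.

The function $\eta$ is nondecreasing. Since $L\geq0$, it is at most the differential entropy of $p_t$, hence at most $\frac n2\log(C\Ex|\theta|^2)$. Lemma \ref{lem:tails} gives $\Ex|\theta|^2\leq Cts^2$. Finally, $J\geq0$ means $b+2\dot b\leq\dot\eta$, and integration gives the last bound.
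\end{proof}

\section{Monomial charts at infinity}\label{sec:charts}

\subsection{The charts}

A function of $z\in(0,\infty)^n$ is a \emph{monomial} if it has the form
\[
\pm e^{k\cdot z}\,\upsilon(e^{-z_1},\ldots,e^{-z_n}),
\]
where $k\in\mathbb Z^n$, the function $\upsilon$ is smooth and positive on $[0,1]^n$, and $\sum_i|\partial_{z_i}\log\upsilon|\leq\frac12$. We call $k\cdot z$ its exponent.

\begin{lemma}\label{lem:charts}
There are finitely many diffeomorphisms $z\mapsto\theta$ from $(0,\infty)^n$ onto open sets $U_\alpha\subset\R^n$, and functions $\chi_\alpha\geq0$ vanishing off $U_\alpha$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item On each chart, the coordinates $\theta_j$, the functions $R^2$ and $1+L$, and the Jacobian $G=|\det\partial\theta/\partial z|$ are monomials.
\item Each $\chi_\alpha$ vanishes when $\min_iz_i$ is small, and $|\partial_{z_i}\chi_\alpha|\leq Ce^{-z_i}$.
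\item $\sum_\alpha\chi_\alpha=1$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the nonzero polynomials among $\theta_j$, $R^2$, $1+Q_i$ and $Q_i-Q_j$. Let $H$ be the divisor in projective $n$-space formed by their zeros and the hyperplane at infinity. By Hironaka's theorem \cite{Hi}, there is a birational morphism from a smooth projective variety over $\R$ which is an isomorphism off $H$, and under which the preimage of $H$ has simple normal crossings.

The real points of this variety form a compact analytic manifold. Near each of them there are centered coordinates $x$ in which the preimage of $H$ lies in the coordinate hyperplanes. Each of our polynomials, and the form $d\theta$, is then a Laurent monomial times a nonvanishing analytic factor.

Choose the coordinate cubes $\{|x_i|<\delta\}$ so small that the logarithmic derivatives $x_i\partial_{x_i}$ of these factors have total size at most $\frac12$. Take a finite subcover and a smooth partition of unity. Split each cube into open orthants and put $x_i=\pm\delta e^{-z_i}$. On an orthant no two distinct polynomials $Q_i$ agree at any point. By continuity, $L$ equals one of them throughout the orthant.
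\end{proof}

We identify $U_\alpha$ with the orthant and usually drop $\alpha$. Write $|z|=\sum z_i$. Let $a$, $\ell$ and $A$ be the exponents of $R^2$, $1+L$ and $G$:
\[
R^2\asymp e^{a(z)},\qquad 1+L\asymp e^{\ell(z)},\qquad G\asymp e^{A(z)} .
\]
The linear forms $a$ and $\ell$ have nonnegative coefficients, because $R^2$ and $1+L$ are at least $1$. Since $\int R^{-n-1}d\theta<\infty$, the form $A-\frac{n+1}2a$ has negative coefficients. Thus
\begin{equation}\label{eq:Adecay}
A(z)\leq\tfrac{n+1}2\,a(z)-c|z| .
\end{equation}

\subsection{Two vector fields}

On each chart let
\[
Z=\sum_iz_i\partial_{z_i},\qquad X=\sum_i\partial_{z_i}.
\]
Every monomial $g$ satisfies $Z\log|g|=\log|g|+O(1)$ and $X\log|g|=O(1)$. Applying this to the $\theta_j$, and using $x|\log x|\leq1$ for $x\leq1$, gives
\begin{equation}\label{eq:Ztheta}
Z\theta=\tfrac s2\,\theta+\Delta,\qquad
|\Delta|\leq C\Bigl(\sqrt t+R+R\log^+\frac R{\sqrt t}\Bigr),\qquad
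|X\theta|\leq CR .
\end{equation}
Similarly,
\begin{equation}\label{eq:ZL}
Z\log G=A+O(1),\qquad
|ZL|\leq(1+L)\bigl(\log(1+L)+C\bigr),\qquad
XL\geq\tfrac12(1+L)-C .
\end{equation}
For the last inequality, note that $X\log(1+L)\geq1-\frac12$ if $\ell\neq0$, while $L$ and $XL$ are bounded if $\ell=0$.

Let $Y$ be a constant linear combination of $Z$ and $X$, and let $v\in W^{1,1}_{\rm loc}\cap L^1(\mu)$. Then
\begin{equation}\label{eq:ibp}
\int_U\Bigl[\chi\,Yv+\chi v\bigl(Y\log G-\beta YL+\operatorname{div}_zY\bigr)+v\,Y\chi\Bigr]d\mu=0,
\end{equation}
provided each term is integrable. Indeed, the left side is $\int\operatorname{div}_z(\chi ve^{-\beta L}GY)\,dz$. A cutoff at $|z|\approx k$ has gradient $O(1/k)$, while $|Y|=O(k)$ there, so its contribution tends to zero. Note also that $Z\chi$ and $X\chi$ are bounded.

\subsection{The Gibbs measure on a chart}

For $r\geq1$ define the convex polyhedron
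\[
\Pi_r=\{z\in(0,\infty)^n:\ \ell(z)<r,\ a(z)<s+r\}.
\]
On $\Pi_r$ the function $1+L+R^2/t$ is at most $Ce^r$. On the rest of the chart it is at least $ce^r$. In particular, on $\Pi_r$ the measure $\rho_t$ is comparable to a multiple of $e^Adz$, with constants depending on $r$ but not on $t$.

\begin{lemma}\label{lem:static}
There is $\lambda_*\geq0$ such that, for every chart, every $r\geq1$ and every $k$,
\[
\rho_t(U\setminus\Pi_r)\leq Ce^{-r}\rho_t(\Pi_r),\qquad
\int\Bigl(1+L+\frac{R^2}t\Bigr)^kd\rho_t\leq C_k,\qquad
\int_U|A-\lambda_*s|\,d\rho_t\leq C .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Adecay}, $A$ attains its maximum on $\{z\geq0,\ \ell\leq0,\ a\leq s\}$, say at $z^*$. By homogeneity the maximum is $\lambda s$, with $\lambda=\lambda_\alpha\geq0$. Linear programming duality gives $A\leq\lambda a+C\ell$ on the orthant. Thus $\tilde A=A-\lambda s$ is at most $Cr$ on $\Pi_r$.

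The contraction $z\mapsto z^*+(z-z^*)/2r$ maps $\Pi_r$ into $\Pi_1$ and divides $\tilde A$ by $2r$. For $x\leq Cr$ we have $(1+|x|)e^x\leq e^{C'r}e^{x/2r}$. Hence
\[
\int_{\Pi_r}(1+|\tilde A|)e^{\tilde A}dz\leq e^{C''r}\int_{\Pi_1}e^{\tilde A}dz .
\]
The factor $e^{-\beta L-|\theta|^2/4t}$ is bounded below on $\Pi_1$ and is at most $C\exp(-ce^r)$ off $\Pi_r$. Summing over the shells $\Pi_{r+1}\setminus\Pi_r$ proves the first two claims. It also gives $\int_U|\tilde A|\,d\rho_t\leq C\rho_t(U)$, and shows that the unnormalized Gibbs mass of $U$ is comparable to $t^\lambda\int_{\Pi_1}e^{\tilde A}dz$.

The set $\Pi_1$ contains $z^*+(0,c)^n$, and $\tilde A\leq\min\{C,\,Cs-c|z|\}$ on it. So the last integral lies between $c$ and $Cs^n$. Put $\lambda_*=\max_\alpha\lambda_\alpha$. Then $\rho_t(U_\alpha)\leq Cs^nt^{\lambda_\alpha-\lambda_*}$, which gives the third claim.
\end{proof}

\subsection{A Poincar\'e inequality}

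\begin{lemma}\label{lem:poincare}
Let $\Pi\subset\R^k$ be open and convex. Let $\nu=e^{A(z)}dz$ be finite on $\Pi$, with $A$ linear. Let $\xi_1,\ldots,\xi_M$ be exponentials of affine functions, bounded by $K$ on $\Pi$, whose differentials span $\R^k$. If $g\in L^2(\nu)\cap H^1_{\rm loc}$ and $dg=\sum_jg_j\,d\xi_j$, then
\[
\inf_{\bar g\in\R}\int_\Pi(g-\bar g)^2d\nu\leq e^{MK^2}\int_\Pi\sum_jg_j^2\,d\nu .
\]
\end{lemma}

\begin{proof}
The function $\Phi=\sum\xi_j^2$ has Hessian $4\sum d\xi_j\otimes d\xi_j$, which is positive definite. The Brascamp--Lieb inequality \cite{BL} bounds the variance of $g$ under the normalization of $e^{-\Phi}\nu$ by the mean of $(\nabla^2\Phi)^{-1}(dg,dg)$. This quadratic form is at most $\frac14\sum g_j^2$. Now use $0\leq\Phi\leq MK^2$.
\end{proof}

We pass from Poincar\'e inequalities to total variation as follows. Let $p=h\rho$ be probability measures, and let $\bar g$ be the $\rho$-mean of $\sqrt h$ on a set $\Gamma$. Then $\bar g^2\rho(\Gamma)\leq1$, and the Cauchy--Schwarz inequality gives
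\begin{equation}\label{eq:hellinger}
\int_\Gamma(\sqrt h-\bar g)^2d\rho\leq\delta^2
\quad\Longrightarrow\quad
\int_\Gamma|h-\bar g^2|\,d\rho\leq2\delta .
\end{equation}
If also $p(\Gamma),\rho(\Gamma)\geq1-\delta'$, it follows that
\begin{equation}\label{eq:hellinger2}
\tv{p-\rho}\leq4\delta+3\delta' .
\end{equation}

\section{Entropy grows no faster than the second moment allows}\label{sec:key}

\subsection{The main inequality}

Recall that $q=1+b+\dot\eta$.

\begin{proposition}\label{prop:key}
For almost every large $s$,
\[
\Ex L\leq Cq,\qquad \eta\leq s(b+\dot b)+Cq\log s .
\]
\end{proposition}

\begin{proof}
Fix $s$ at which \eqref{eq:identities} holds with finite terms. Apply \eqref{eq:ibp} with $v=u$ and $Y=X$, and sum over the charts. By \eqref{eq:Ztheta} and \eqref{eq:ZL},
\[
\Ex L\leq C+C\,\Ex\bigl[R|\nabla\log u|\bigr]\leq C+C\sqrt{(1+b)\dot\eta}\leq Cq .
\]
The second inequality takes two steps.

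\emph{Step 1: the entropy is at most the mean of $A$.} Let $f=ue^{-\beta L}G$ be the density of $p_t|_U$ in the coordinates $z$. By \eqref{eq:Adecay}, $f\leq CR^{n+1}e^{-c|z|}$. So at each point either $|z|\leq C\log R$ or $f\leq Ce^{-c|z|/2}$. Hence
\[
\int|z|f\,dz\leq C\,\Ex\log R+C\leq Cs .
\]
Let $f_0=s^{-n}e^{-|z|/s}$, a probability density on the orthant. From $f\log(f_0/f)\leq f_0$ we obtain
\[
-\int\chi f\log f\,dz\leq1+\int\Bigl(n\log s+\frac{|z|}s\Bigr)f\,dz\leq C\log s .
\]
Since $L\geq0$, we have $-\log u\leq-\log f+A+C$. Summing over the charts gives
\begin{equation}\label{eq:step1}
\eta\leq\sum_\alpha\Ex[\chi_\alpha A_\alpha]+C\log s .
\end{equation}

\emph{Step 2: integration by parts.} Put $\kappa=5\log s$ and $Y=Z-\kappa X$. The second term keeps the flow from climbing the loss. By \eqref{eq:ZL},
\[
YL\leq(1+L)\bigl(\log(1+L)+C-\tfrac\kappa2\bigr)+C\kappa .
\]
For large $s$ this is at most $C\kappa$ on $\{L\leq s^2\}$. Everywhere it is at most $CR^C+C\kappa$. Lemma \ref{lem:tails} therefore gives $\Ex[\chi YL]\leq C\kappa$.

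We have $Y\log G=A+O(\kappa)$ and $Y\chi=O(\kappa)$. The terms of \eqref{eq:ibp} with $v=u$ are integrable, by Step 1 and Lemma \ref{lem:tails}. Thus
\[
\Ex[\chi A]\leq-\Ex[\chi\,Y\theta\cdot\nabla\log u]+C\kappa .
\]
By \eqref{eq:Ztheta} and Lemma \ref{lem:tails},
\[
\Ex\bigl[\chi\,|Y\theta-\tfrac s2\theta|^2\bigr]\leq C\kappa^2t(1+b).
\]
Sum over the charts, and use the Cauchy--Schwarz inequality and \eqref{eq:identities}:
\[
\sum_\alpha\Ex[\chi_\alpha A_\alpha]
\leq-\tfrac s2\,\Ex[\theta\cdot\nabla\log u]+C\kappa\sqrt{(1+b)\dot\eta}+C\kappa
\leq s(b+\dot b)+C\kappa q .
\]
Together with \eqref{eq:step1}, this proves the claim.
\end{proof}

\subsection{An almost monotone quantity}

\begin{proposition}\label{prop:fisher}
We have $\int_{s_0}^\infty J(s)\,ds/s<\infty$. There is $D\in[0,n]$ such that, as $S\to\infty$,
\[
\frac1S\int_{s_0}^SJ\to0,\qquad\frac{\eta(S)}S\to\frac D2,\qquad\frac1S\int_{s_0}^Sb\to\frac D2 .
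\]
\end{proposition}

\begin{proof}
Let $\psi=\eta-b$. By \eqref{eq:identities}, $\dot\psi=J+b+\dot b$. Proposition \ref{prop:key} gives
\[
\frac d{ds}\frac\psi s=\frac Js+\frac{s(b+\dot b)-\eta+b}{s^2}\geq\frac Js-Cq\,\frac{\log s}{s^2}.
\]
By \eqref{eq:budget}, the last term is integrable and $\psi/s$ is bounded. Hence $\int J\,ds/s<\infty$, and $\psi/s$ has a limit $D/2$. Kronecker's lemma gives $\int_{s_0}^SJ=o(S)$.

From $\dot b+b\leq\dot\psi$ we get
\[
b(S)\leq C+\psi(S)-\int_{s_0}^Se^{-(S-s)}\psi(s)\,ds=o(S).
\]
So $\eta/s\to D/2$, and $D\in[0,n]$ by \eqref{eq:budget}. Integrating $\dot\psi=J+b+\dot b$ gives the last limit.
\end{proof}

\subsection{From Fisher information to total variation}

Let the sets $V_j$ be those among $U_\alpha\setminus\bigcup_{\alpha'<\alpha}U_{\alpha'}$ that have positive measure, and add the remaining null set to one of them. They depend only on $L$.

\begin{proposition}\label{prop:mixture}
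For every $r\geq1$ and almost every large $s$,
\[
\tv{p_t-\sum\nolimits_jp_t(V_j)\,\rho_t(\,\cdot\,|\,V_j)}\leq C_r\sqrt J+Ce^{-r}q ,
\]
where $C$ does not depend on $r$.
\end{proposition}

\begin{proof}
Fix a chart, and let $a_j$ be the exponent of $\theta_j$. The functions $e^{-z_i}$ and $e^{a_j(z)}/\sqrt t$ are bounded by $C_r$ on $\Pi_r$. The vector $\theta/\sqrt t$ is a smooth function of them, with derivatives bounded by $C_r$. Apply Lemma \ref{lem:poincare} with these functions to $g=\sqrt h$. Writing $\bar g$ for its $\rho_t$-mean on $\Pi_r$, we get
\[
\int_{\Pi_r}(\sqrt h-\bar g)^2d\rho_t\leq C_r\,t\int|\nabla\sqrt h|^2d\rho_t=\tfrac14C_rJ .
\]
By Markov's inequality and Proposition \ref{prop:key}, $p_t(U\setminus\Pi_r)\leq Ce^{-r}q$. By Lemma \ref{lem:static}, $\bar g^2\rho_t(U\setminus\Pi_r)\leq Ce^{-r}$. With \eqref{eq:hellinger} this yields
\[
\int_U|h-\bar g^2|\,d\rho_t\leq C_r\sqrt J+Ce^{-r}q .
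\]
The same bound holds on the corresponding $V_j$. Replacing $\bar g^2$ by the mean of $h$ on $V_j$ at most doubles it.
\end{proof}

\section{From most times to all times}\label{sec:alltimes}

We now reduce convergence to $\rho_t$ to a static property of the loss.

\begin{definition}
Let $t_k\to\infty$. A sequence of probability measures $p^k=h^k\rho_{t_k}$, with $\sqrt{h^k}\in H^1_{\rm loc}$, is \emph{admissible} if
\[
t_kI(p^k|\rho_{t_k})\to0,\qquad\sup_k\int\Bigl(L+\frac{|\theta|^2}{t_k}\Bigr)dp^k<\infty .
\]
The loss is \emph{irreducible at infinity} if $\tv{p^k-\rho_{t_k}}\to0$ for every admissible sequence.
\end{definition}

By Lemma \ref{lem:static}, the sequence $\rho_{t_k}$ is itself admissible.

\begin{lemma}[The distance to $\rho_t$ grows slowly]\label{lem:slow}
Put $\delta(s)=\tv{p_t-\rho_t}$. For every $\eps\in(0,\frac12)$ and all large $s\leq S$,
\[
\delta(S)\leq\delta(s)+4\eps+C_\eps\log(S/s).
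\]
\end{lemma}

\begin{proof}
Let $f$ be bounded, with $\nabla f\in L^2(\rho_t)$. Apply \eqref{eq:ibp} with $Y=Z$ and $v=f\,d\rho_t/d\mu$, sum over the charts, and divide by $s/2$. Lemma \ref{lem:static} bounds the $\rho_t$-integrals of $|\Delta|^2/t$, $|\theta||\Delta|/t$, $|ZL|$ and $|A-\lambda_*s|$. Therefore
\begin{equation}\label{eq:dilation}
\Bigl|\int\Bigl[\theta\cdot\nabla f+\Bigl(2\lambda_*-\frac{|\theta|^2}{2t}\Bigr)f\Bigr]d\rho_t\Bigr|
\leq\frac Cs\Bigl(\|f\|_\infty+\sqrt t\,\|\nabla f\|_{L^2(\rho_t)}\Bigr).
\end{equation}
The case $f=1$ shows that $2\lambda_*$ may be replaced here by $M_t=\int(|\theta|^2/2t)\,d\rho_t$.

Choose a smooth concave $\Psi$ that equals $\min\{x,1\}$ outside $[1-\eps,1+\eps]$ and is within $\eps$ of it everywhere. Then $F=\int\Psi(h)\,d\rho_t$ is within $\eps$ of $1-\delta/2$. Put
\[
f=\Psi(h)-h\Psi'(h),\qquad\mathcal D=t\int|\Psi''(h)|\,|\nabla h|^2d\rho_t .
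\]
The function $f$ is bounded, and $t\|\nabla f\|^2_{L^2(\rho_t)}\leq C_\eps\mathcal D$. Testing the weak equation with $\Psi'(h)$, and using $t\,\partial_t\log\rho_t=|\theta|^2/4t-M_t/2$, gives
\[
\dot F=\mathcal D-\frac12\int\Bigl[\theta\cdot\nabla f+\Bigl(M_t-\frac{|\theta|^2}{2t}\Bigr)f\Bigr]d\rho_t .
\]
Spatial cutoffs justify this computation, because $\mathcal D\leq C_\eps J$ and $\int|\nabla u|\,d\mu\leq\sqrt{\dot\eta/t}$ are locally integrable in time. By \eqref{eq:dilation},
\[
\dot F\geq\mathcal D-\frac{C_\eps}s\bigl(1+\sqrt{\mathcal D}\bigr)\geq-\frac{C_\eps'}s .
\]
Integrate from $s$ to $S$.
\end{proof}

\begin{proposition}\label{prop:criterion}
If $L$ is piecewise polynomial and irreducible at infinity, then $\tv{p_t-\rho_t}\to0$ for every initial law.
\end{proposition}

\begin{proof}
We may assume that the solution is regular. Fix $\gamma\in(0,\frac12)$, and let $S\to\infty$ along a sequence. By \eqref{eq:budget} and Proposition \ref{prop:fisher}, we can choose $s\in[(1-\gamma)S,S]$ with $q(s)\leq C/\gamma$ and $J(s)\to0$, and at which Proposition \ref{prop:key} holds. The laws at these times form an admissible sequence, so $\delta(s)\to0$. Lemma \ref{lem:slow} gives $\limsup\delta(S)\leq4\eps+2C_\eps\gamma$. Let $\gamma\to0$, and then $\eps\to0$.
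\end{proof}

\section{Square networks with a coercive energy}\label{sec:square}

To verify irreducibility, here and in Section \ref{sec:sensing}, we divide all layers by $\sqrt t$ and put $\eps=t^{-N/2}$. Then
\begin{equation}\label{eq:rescaled}
\rho\propto\exp\bigl(-\tfrac14|\theta|^2-\beta E(W/\eps)\bigr)\,d\theta .
\end{equation}
Along an admissible sequence $p=h\rho$ we have $\eps\to0$ and $I(p|\rho)\to0$, and the variables $|\theta|$ and $E(W/\eps)$ are tight.

\subsection{One connected chart}

\begin{lemma}[Triangularization in a random frame]\label{lem:frame}
Let $B$ be invertible and let $V$ be Haar distributed in $SO(d)$. Write $BV=OD\mathsf n$ with $O$ orthogonal, $D$ diagonal and $\mathsf n$ upper triangular unipotent. Then $\mathsf n$ is bounded in probability, uniformly in $B$.
\end{lemma}

\begin{proof}
Let $\omega$ be the wedge product of the top $i$ right singular vectors of $B$. For $i<j$,
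\[
|\mathsf n_{ij}|\leq\frac{|Bv_1\wedge\cdots\wedge Bv_{i-1}\wedge Bv_j|}{|Bv_1\wedge\cdots\wedge Bv_i|}
\leq\frac{\|\bigwedge^iB\|_{\rm op}}{\|\bigwedge^iB\|_{\rm op}\,|\langle\omega,v_1\wedge\cdots\wedge v_i\rangle|}.
\]
The right side is almost surely finite, and its law does not depend on $B$.
\end{proof}

\begin{proposition}\label{prop:square}
Under the hypotheses of Theorem \ref{thm:square}, the loss is irreducible at infinity.
\end{proposition}

\begin{proof}
Adjoin an independent Haar matrix $O_0\in SO(d)$ to both $p$ and $\rho$. Factor successively
\[
W_kO_{k-1}=O_kT_k,\qquad k=1,\ldots,N .
\]
Here $O_k\in SO(d)$ and $T_k$ is upper triangular, with $(T_k)_{ii}>0$ for $i<d$ and $(T_k)_{dd}$ of either sign. This is a smooth change of variables on an open set of full measure. By the Jacobian formula for the QR decomposition, $d\theta\,dO_0$ becomes a constant multiple of
\[
\nu(dT)\,dO_0\cdots dO_N,\qquad\nu(dT)=\prod_{k=1}^N\prod_{i=1}^{d-1}(T_k)_{ii}^{\,d-i}\,dT_k .
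\]

Let $D_k$ be the diagonal part of $T_k\cdots T_1$, with $D_0=I$. For invertible layers put $\mathsf m_k=D_k^{-1}T_kD_{k-1}$. This matrix is unipotent, and
\begin{equation}\label{eq:triangular}
W_k\cdots W_1O_0=O_kD_k\,\mathsf m_k\cdots\mathsf m_1 .
\end{equation}
Let $\Gamma$ be the set of $T$ that satisfy, for all $k$ and all indices,
\[
|(T_k)_{ij}|<K,\qquad
\frac{|(T_k)_{ij}\,(D_{k-1})_{jj}|}{(D_k)_{ii}}<K\quad(i<j),\qquad
|(D_N)_{ii}|<K\eps .
\]
The middle expression is $|(\mathsf m_k)_{ij}|$.

\emph{The set $\Gamma$ has nearly full mass.} By Lemma \ref{lem:frame} and \eqref{eq:triangular}, the products $\mathsf m_k\cdots\mathsf m_1$ are tight. They are unipotent, so their inverses are tight, and hence so are the $\mathsf m_k$. Since $E$ is coercive, $W/\eps$ is tight, and $|(D_N)_{ii}|\leq\|W\|_{\rm op}$. Thus, given $\delta'>0$, we can fix $K$ so that $\Gamma$ has mass at least $1-\delta'$ under both $p$ and $\rho$, along the whole sequence.

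\emph{The measure $\nu|_\Gamma$ has a Poincar\'e constant independent of $\eps$.} The signed coordinates are the off-diagonal entries and the entries $(T_k)_{dd}$. Both $\Gamma$ and $\nu$ are invariant under changing their signs.

Fix the signs. In the coordinates $\log|(T_k)_{ij}|$, the set $\Gamma$ is a convex polyhedron and $\nu$ has log-linear density. Lemma \ref{lem:poincare}, with the functions $|(T_k)_{ij}|$, gives a Euclidean Poincar\'e inequality on this orthant with constant $C_K$.

No signed coordinate occurs in a denominator in the definition of $\Gamma$, or in the density of $\nu$. A line in the direction of such a coordinate therefore meets $\Gamma$ in a symmetric interval of length at most $2K$, on which the density is constant. If $\tau$ is the corresponding reflection, integration along these intervals gives
\[
\int_\Gamma(g-g\circ\tau)^2d\nu\leq4K^2\int_\Gamma|\nabla g|^2d\nu .
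\]
This bounds the difference between the means of $g$ on adjacent orthants. The Poincar\'e inequality on $\Gamma$ follows.

\emph{Conclusion.} Tensorize with the Poincar\'e inequality on the compact connected group $SO(d)^{N+1}$. For $T\in\Gamma$, the map $(O,T)\mapsto\theta$ has derivative bounded by $C_K$. By \eqref{eq:triangular}, $|\theta|$ and $|W|/\eps$ are also bounded by $C_K$ there, so the density in \eqref{eq:rescaled} is comparable to a constant. Hence
\[
\int_{\{T\in\Gamma\}}(\sqrt h-\bar g)^2\,d\rho\,dO_0\leq C_KI(p|\rho)\longrightarrow0 .
\]
By \eqref{eq:hellinger2}, $\limsup\tv{p-\rho}\leq3\delta'$. Since $\delta'$ is arbitrary, the proof is complete.
\end{proof}

\subsection{The limiting entropy}

For invertible $W$ define $r_j(W)>0$ by $r_1\cdots r_k=|We_1\wedge\cdots\wedge We_k|$. For $\lambda\in\mathbb C^d$ put
\[
\Phi_\lambda(W)=\int_{O(d)}\prod_{j=1}^dr_j(WV)^{-(d-j)-\lambda_j}\,dV .
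\]
Then $\Phi_0=\Xi$, and $|\det W|^{(d-1)/2}\Phi_\lambda$ is a spherical function of $\mathrm{GL}_d(\R)$.

We use Harish-Chandra's inversion formula \cite[Chapter IV]{He} in the following form. Let $f$ be a probability density on $\Md$ that is invariant under left and right orthogonal multiplication, and let
\[
\hat f(\lambda)=\int f(W)\prod_jr_j(W)^{\lambda_j-(d-j+1)}\,dW .
\]
If $\hat f$ decays exponentially on the contour $\operatorname{Re}\lambda_1=\cdots=\operatorname{Re}\lambda_d=\frac{d+1}2$, then for almost every $W$,
\begin{equation}\label{eq:inversion}
f(W)=c_d\int\hat f(\lambda)\,\Phi_\lambda(W)\prod_{i<j}(\lambda_i-\lambda_j)\tan\frac{\pi(\lambda_i-\lambda_j)}2\,d\lambda .
\end{equation}
The integral is over that contour, and $c_d\neq0$.

\begin{proposition}\label{prop:density}
Let $f$ be the density of a product of $N\geq d$ independent $d\times d$ matrices with standard Gaussian entries. There is $c_{N,d}>0$ such that, as $\eps\to0$,
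\[
\eps^{d(d-1)/2}\bigl(\log\tfrac1\eps\bigr)^{-d(N-d)}f(\eps W)\longrightarrow c_{N,d}\,\Xi(W)\qquad\text{in }L^1_{\rm loc}(\Md).
\]
\end{proposition}

\begin{proof}
Successive QR decomposition shows that the $r_j$ are independent, and that $r_j$ is a product of $N$ independent chi variables with $d-j+1$ degrees of freedom. Hence
\[
\hat f(\lambda)=c\prod_j\bigl(2^{\lambda_j/2}\,\Gamma(\lambda_j/2)\bigr)^N .
\]
Shift all variables in \eqref{eq:inversion} simultaneously to $\operatorname{Re}\lambda_j=\frac14$. This leaves the differences $\lambda_i-\lambda_j$ unchanged and crosses no pole. Put $\tau=\log(1/\eps)$. By the homogeneity of $\Phi_\lambda$,
\[
\eps^{d(d-1)/2}f(\eps W)=\int e^{\tau\sum\lambda_j}\,\Phi_\lambda(W)\,H(\lambda)\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_j\lambda_j^{-N}\,d\lambda .
\]
Here $H$ is holomorphic near $\{|\operatorname{Re}\lambda_j|\leq\frac14\text{ for all }j\}$ and decays exponentially on this set, and $H(0)\neq0$. On the same set,
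\[
|\Phi_\lambda(W)|\leq\Phi^*(W):=\int_{O(d)}\prod_jr_j^{-(d-j)}\bigl(r_j^{1/4}+r_j^{-1/4}\bigr)\,dV,\qquad r_j=r_j(WV).
\]
The QR Jacobian is $\prod_jr_j^{d-j}$, so $\Phi^*$ is locally integrable on $\Md$.

Replace each line of integration by the circle $|\lambda_j|=1/\tau$ together with the line $\operatorname{Re}\lambda_j=-\frac14$. A term that contains at least one line is $O(\tau^{Nd}e^{-\tau/4}\Phi^*)$. In the term with only circles, substitute $\lambda=x/\tau$. After division by $\tau^{d(N-d)}$, this term is dominated by $C\Phi^*$ and converges to
\[
H(0)\,\Xi(W)\oint\prod_{i<j}(x_i-x_j)^2\prod_je^{x_j}x_j^{-N}\,dx .
\]
By Andr\'eief's identity and a reversal of columns, the contour integral is a nonzero multiple of
\[
\det\Bigl[\frac1{(N-d-i+j)!}\Bigr]_{i,j=1}^d ,
\]
where $1/k!=0$ for $k<0$. By the Frobenius formula, this determinant is the number of standard Young tableaux of rectangular shape $d\times(N-d)$, divided by $(d(N-d))!$. It is therefore nonzero. The resulting constant is positive because $f\geq0$.
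\end{proof}

Harish-Chandra's bound for the spherical function at $\lambda=0$ \cite[Theorem 3]{HC}, together with the lower bound that is immediate from \eqref{eq:Xi}, gives
\[
1\leq\Xi(W)\prod_{k=1}^{d-1}\Bigl\|\bigwedge\nolimits^kW\Bigr\|_{\rm op}\leq C\Bigl(1+\log\frac{\sigma_1}{\sigma_d}\Bigr)^C .
\]
Trevi\~no's exterior-volume formula \cite[Proposition 3.6]{Tr} states that
\[
S_N(W)=\frac{N-1}N\sum_{k=1}^{d-1}\log\Bigl\|\bigwedge\nolimits^kW\Bigr\|_{\rm op}+O(1).
\]
These two estimates prove \eqref{eq:sign}.

\section{Linear sensing and diagonal completion}\label{sec:sensing}

We keep the scaling \eqref{eq:rescaled} and assume the hypotheses of Theorem \ref{thm:sensing}. Projecting $y$ onto the range of $\mathcal L$ changes $E$ by a constant, so we may take $\mathcal L$ to be onto $\R^m$.

Distinguish one layer $w$, namely $W_1$ in case (a) and $W_N$ in case (b). Let $x$ denote the other layers. Then $\mathcal LW=\Lambda_xw$, with $\Lambda_x$ linear. Define the open set
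\[
\mathcal U=
\begin{cases}
\{x:\operatorname{rank}(W_N\cdots W_2)=d\}&\text{in case (a)},\\
\{x:\text{no column of }W_{N-1}\cdots W_1\text{ vanishes}\}&\text{in case (b)}.
\end{cases}
\]
For $x\in\mathcal U$ the map $\Lambda_x$ is onto.

The set $\mathcal U$ is connected. To see this, choose the layers one at a time, starting with $W_N$ in case (a) and with $W_1$ in case (b). At each step the excluded values form an algebraic set of codimension at least two. So $\mathcal U$ is built from open projections with connected fibers.

\subsection{Degenerate factorizations carry no mass}

\begin{lemma}\label{lem:tightU}
Along an admissible sequence, the laws of $x$ are tight in $\mathcal U$.
\end{lemma}

\begin{proof}
Suppose that, given the other layers, the loss depends on $W_k$ only through its projection onto a subspace $F$, chosen measurably. Under $\rho$, the component of $W_k$ in $F^\perp$ is then an independent Gaussian with covariance $2I$. Apply the Gaussian Poincar\'e inequality to $\sqrt h$ in this component. As in \eqref{eq:hellinger}, replacing the component by a fresh Gaussian changes $p$ by at most $C\sqrt{I(p|\rho)}\to0$ in total variation. We may therefore treat it as Gaussian under $p$.

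\emph{Case (a).} Put $P_k=W_N\cdots W_k$ and $P_{N+1}=I$. For $k\geq2$, the loss sees $W_k$ only on the range of $W_{k-1}\cdots W_1$, which has dimension at most $d$. The restriction of $W_k$ to some $d$-dimensional subspace orthogonal to this range is therefore Gaussian. It follows that $\sigma_d(P_k)\geq\sigma_d(P_{k+1})\,\sigma_d(\mathsf G)$, where $\mathsf G$ is a $d\times d$ Gaussian matrix. By downward induction, $1/\sigma_d(P_2)$ is tight.

\emph{Case (b).} Let $c_1,\ldots,c_d$ be the columns of $W_{k-1}\cdots W_1$. We show by induction on $k\leq N$ that all $1/|c_j|$ and $1/|c_1\wedge c_2|$ are tight. For $k=1$ we have $c_j=e_j$.

The entry $W_{jj}$ is a multiple of $a_j^TW_kc_j$, for a unit vector $a_j$ that depends on the later layers. Take $F$ to be a $d$-dimensional space containing all $a_jc_j^T$. Up to arbitrarily small probability, the data $(a_j,c_j,F)$ lie in a compact set on which $c_j\neq0$ and $c_1\wedge c_2\neq0$.

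No nonzero vector $v$ is annihilated by all of $F^\perp$. Otherwise $F=\R^dv^T$ by dimension, and $c_1$ and $c_2$ would both be parallel to $v$. In particular, $M\mapsto Mc_j$ is nonzero on $F^\perp$.

The matrices $(Mc_1,Mc_2)$ with $M\in F^\perp$ form a space of $d\times2$ matrices of dimension at least $d\geq3$. A linear space of matrices of rank at most one has either a common image line or a common kernel. The first alternative is excluded by dimension, and the second by the previous paragraph. So $M\mapsto Mc_1\wedge Mc_2$ is also nonzero on $F^\perp$.

Thus $W_kc_j$ and $W_kc_1\wedge W_kc_2$ are polynomials in the Gaussian component with nonzero top-degree parts. By compactness their $L^2$ norms are bounded below, whatever the component in $F$ may be. The Carbery--Wright inequality \cite{CW} states that $\mathbb P(|Q|\leq\delta\|Q\|_2)\leq C\delta^{1/2}$ for a Gaussian polynomial $Q$ of degree at most two. This completes the induction.

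In both cases $|x|$ is also tight, and the lemma follows.
\end{proof}

\subsection{Irreducibility and the escape law}

\begin{proposition}\label{prop:sensing}
The loss is irreducible at infinity. Under \eqref{eq:rescaled}, as $\eps\to0$, the matrix $W$ converges in law to a mixture of nondegenerate centered Gaussian measures on $\ker\mathcal L$. The mixture does not depend on $y$ or $\beta$.
\end{proposition}

\begin{proof}
Fix $\delta'>0$. By Lemma \ref{lem:tightU}, a compact connected subset of $\mathcal U$ carries all but $\delta'/2$ of the mass of both $p$ and $\rho$. Cover it by finitely many small balls $\mathcal O$, with closures in $\mathcal U$ and with connected union. On each closed ball, complete $\Lambda_x$ smoothly to an invertible linear map $w\mapsto(\Lambda_xw,\Lambda_x'w)$. Set
\[
\Gamma_{\mathcal O}=\{x\in\mathcal O,\ |\Lambda_xw|<K\eps,\ |\Lambda_x'w|<K\}.
\]
For large $K$, the union of these sets has mass at least $1-\delta'$ under both measures.

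In the coordinates $(x,\Lambda_xw,\Lambda_x'w)$, the set $\Gamma_{\mathcal O}$ is a product of balls of bounded radii. On it the density of $\rho$ is comparable to a constant, and the map to $\theta$ has bounded derivative. So $\rho|_{\Gamma_{\mathcal O}}$ has a Poincar\'e constant independent of $\eps$.

If $\mathcal O$ meets $\mathcal O'$, then $\Gamma_{\mathcal O}$, $\Gamma_{\mathcal O'}$ and their intersection all have unnormalized mass of order $\eps^m$. The Poincar\'e inequalities therefore combine to one on the union. By \eqref{eq:hellinger2}, $\limsup\tv{p-\rho}\leq3\delta'$. This proves irreducibility.

Now integrate out $w$ in \eqref{eq:rescaled}. The marginal density of $x$ is proportional to
\[
e^{-|x|^2/4}\bigl(\det(\Lambda_x\Lambda_x^T)^{-1/2}+o(1)\bigr),
\]
locally uniformly on $\mathcal U$. By Lemma \ref{lem:tightU}, this marginal converges to the normalization of $e^{-|x|^2/4}\det(\Lambda_x\Lambda_x^T)^{-1/2}dx$. The conditional law of $w$ converges to the centered Gaussian on $\ker\Lambda_x$ with covariance $2I$. Neither limit involves $y$ or $\beta$. For almost every $x$ the linear map $w\mapsto W$ is onto $\Md$, so it maps $\ker\Lambda_x$ onto $\ker\mathcal L$.
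\end{proof}

\section{Interpretation and open problems}\label{sec:discussion}

\subsection{Selection without an equilibrium}

A free energy that is unbounded below has no minimizer to select. Theorem \ref{thm:general} shows that the law is nevertheless determined at most times, up to finitely many weights, by a variational problem. Indeed, $\rho_t$ minimizes $\mathcal F(p)+\int|\theta|^2dp/4t$. The penalty in this problem is not a modeling choice, since both its form and its coefficient come from the diffusion.

\subsection{The entropy depends on the reference measure}

The function $S_N$ measures a compact set of balanced factorizations. The dynamics \eqref{eq:langevin} explore the whole noncompact fiber, and $\Xi$ also records the thickness of that fiber relative to Lebesgue measure on $\Md$. There is thus no conflict between \eqref{eq:sign} and the formula of \cite{MY}. It is $\Xi$, however, that describes the law of $W_t$ in Theorem \ref{thm:square}(ii). In width two, Gauss's formula for the arithmetic--geometric mean gives
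\[
\Xi(W)=\frac1{\operatorname{AGM}(\sigma_1,\sigma_2)},
\]
and this applies at every depth $N\geq2$.

\subsection{What remains open}

\begin{enumerate}
\item Does Theorem \ref{thm:general}(i) hold without time averaging, and do the weights $p_t(V_j)$ converge?
\item Which ReLU networks are irreducible at infinity? For those that are, Proposition \ref{prop:criterion} transfers static results such as the heat death of \cite{PLSO} to the dynamics.
\item Square networks with a general noninjective sensing operator are not covered here, and neither is square diagonal completion with $d=2$. Since $\Xi$ decays at infinity, $e^{-\beta E}\Xi$ may be integrable even when $E$ is not coercive. Does Theorem \ref{thm:square}(ii) then still hold? Our proof uses coercivity only to make $W$ tight.
\end{enumerate}

\section{Proof of the main theorems}

We return to the original time by replacing $t$ with $t/\beta$ in the results of Sections \ref{sec:setup}--\ref{sec:sensing}.

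\begin{proof}[Proof of Theorem \ref{thm:general}]
Parts (ii) and (iii) are Proposition \ref{prop:fisher}. For part (i), average the bound of Proposition \ref{prop:mixture} over $s\in[s_0,S]$. By Proposition \ref{prop:fisher} and \eqref{eq:budget}, the upper limit as $S\to\infty$ is at most $Ce^{-r}$. Let $r\to\infty$. General initial laws follow by approximation with regular solutions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:square}]
Part (i) follows from Propositions \ref{prop:criterion} and \ref{prop:square}. Under $\rho_t$, the density of $W$ is proportional to $e^{-\beta E(W)}f\bigl((\beta/2t)^{N/2}W\bigr)$, with $f$ as in Proposition \ref{prop:density}. These laws are tight, by Lemma \ref{lem:static} and the coercivity of $E$. Proposition \ref{prop:density} then shows that they converge in total variation to the normalization of $e^{-\beta E}\,\Xi\,dW$. With part (i), this gives part (ii).
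\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sensing}]
Combine Propositions \ref{prop:criterion} and \ref{prop:sensing}.
\end{proof}

\end{document}
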